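# A Complexity Classification of Concept Sketching for Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept sketch is a description logic concept with holes, and *sketch fitting* asks whether the holes can be filled so as to separate positive from negative examples. For $\mathcal{ALC}$, parameterized by the number of holes and the size of a filler, Wu et al. [2026] placed this problem between W[2] and XP. They left open its exact complexity and the case in which only unary constructors are unknown. We answer both questions: the problem is W[P]-complete, and it stays so for a single hole and for unknown unary constructors alone. We then classify *every* recursively enumerable class of sketches by a structural *level*. Level 0, where the unknown symbols interact along graphs of bounded treewidth, is fixed-parameter tractable. Levels 1 and 2 are W[1]-complete and W[2]-complete. A finite level $\ell\ge3$ is W[$\ell$]-hard and in A[$\ell$], and infinite level is W[$t$]-hard for every $t$. Unless FPT = W[1], this identifies exactly which classes of sketches are tractable over large signatures. It also shows that ordinary bounded fitting, parameterized by concept size, is W[$t$]-hard for every $t$.

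## 1 INTRODUCTION

Constructing a description logic (DL) concept from labeled individuals is a basic problem in the engineering of ontologies [Lehmann and Hitzler, 2010]. *Bounded fitting* does so by searching for a fitting concept of a prescribed size, and comes with generalization guarantees [ten Cate et al., 2023]. Its decision problem is NP-complete for $\mathcal{ALC}$ [Funk et al., 2025] and for more expressive DLs [Funk et al., 2026]. Lu et al. [2026] study the parameterized complexity of a variant that tolerates misclassified examples.

Often the user already knows part of the concept. Building on sketching for programs [Solar-Lezama et al., 2006] and temporal formulas [Lutz et al., 2023], Wu et al. [2026] proposed *concept sketches*, whose holes stand for subconcepts (Type 0), unary constructors (Type 1), or binary constructors (Type 2). Theirs is the closest work to ours. With $h$ holes, fillers of size at most $b$, and signature $\Sigma$, they showed that sketch fitting is fixed-parameter tractable (FPT) in $(h,b,|\Sigma|)$. In $(h,b)$ alone it is W[2]-hard and in XP, and it is FPT if all holes have Type 2. They asked for the exact class (their Remark 4.3) and for the complexity of Type-1-only sketches (their Section 8).

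These results exhibit one easy and one hard family of sketches. In neighboring fields, all families have been classified. Evaluating a class of conjunctive queries of bounded arity is FPT if their cores have bounded treewidth, and W[1]-hard otherwise [Grohe et al., 2001, Grohe, 2007]. For counting query answers, the hard side splits into several levels [Chen and Mengel, 2015, Dell et al., 2019].

We ask the corresponding question for learning: *which sketches can be completed without trying all combinations of symbols?* The query classifications do not apply directly. Completions of one sketch have different shapes, a hole may reuse any symbol, and one example can constrain unboundedly many holes through nested quantifiers. Moreover, the fixed part of the sketch is not bounded by the parameter. Our starting point is that each hole occurs once, so a sketch evaluated on a tree behaves like a read-once Boolean formula.

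**Contributions.** All results use the parameter $(h,b)$.

1. **Exact complexity.** Sketch fitting is W[P]-complete, already with two examples. This holds for Type-0 holes with $b=1$, for a single hole, and for Type-1-only sketches (Theorem 4.1). Both questions of Wu et al. are thereby settled.
2. **The tractability boundary.** We define the *width* $w$ of a sketch and solve sketch fitting in time $2^{O(hb)}|\Sigma|^{w+1}n^{O(1)}$ on sketches of width at most $w$. Every recursively enumerable class of unbounded width is W[1]-hard. Under the Exponential Time Hypothesis (ETH), the exponent is optimal on each such class up to a logarithmic factor (Theorems 4.3 and 4.4).
3. **Classification of the hard classes.** We assign each class a level that locates it in the W- and A-hierarchies (Theorem 4.2). The bounds match at levels 1 and 2. At a finite level $\ell\ge3$ they leave the gap between W[$\ell$] and A[$\ell$].
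4. **Bounded fitting.** Every level occurs, and bounded fitting has infinite level (Corollary 4.6).

## 2 PRELIMINARIES

A *signature* $\Sigma$ is a finite set of concept names $A$ and role names $r$. The $\mathcal{ALC}$ concepts over $\Sigma$ are given by
$$C,D ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists r.C\mid\forall r.C,$$
with the standard semantics [Baader et al., 2017]. The size $\|C\|$ counts syntax tree nodes, and a *subconcept* always means an occurrence of one.

An *example* is a pair $e=(\mathcal I,a)$ of a finite interpretation and an element of its domain $\Delta^{\mathcal I}$. A concept $C$ *accepts* $e$ if $a\in C^{\mathcal I}$. It *fits* $(P,N)$ if it accepts all examples in $P$ and none in $N$. We write $C\equiv D$ if $C$ and $D$ accept the same examples. By the finite model property this is ordinary equivalence, which is decidable.

**Definition 2.1** (Sketch fitting [Wu et al., 2026])**.** A *sketch* $\psi$ consists of a bound $b\ge1$ and a concept with $h$ holes, each occurring once. A *completion* over $\Sigma$ is a concept obtained by filling the holes as follows.

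- A **Type-0** hole $?^0$ becomes a concept over $\Sigma$ of size at most $b$.
- A **Type-1** hole $?^1(\cdot)$ becomes the identity, $\neg$, $\exists r$, or $\forall r$, with $r\in\Sigma$.
- A **Type-2** hole becomes $\sqcap$ or $\sqcup$.

Given $\Sigma$, a sketch $\psi$ over $\Sigma$, and examples $(P,N)$, *sketch fitting* asks whether some completion fits $(P,N)$. *Bounded fitting* is the case $\psi={?^0}$.

We write $n$ for the input length and $\mathrm{sig}(\psi)$ for the set of names in $\psi$. For a class $\Psi$ of sketches, $\mathrm{Fit}(\Psi)$ is sketch fitting under the promise $\psi\in\Psi$, parameterized by $(h,b)$. The signature and the examples are unrestricted.

Wu et al. also require that $P\cap N=\emptyset$ and that $\Sigma$ contain a concept name. Our reductions can meet both conditions: rename domain elements, and add a concept name that is empty in every example and hence behaves like $\bot$.

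Hardness refers to many-one fpt reductions. We use three groups of known results. *Weighted satisfiability* asks for a satisfying assignment with exactly $k$ true inputs, where $k$ is the parameter.

**Proposition 2.2** (Weighted satisfiability [Abrahamson et al., 1995, Flum and Grohe, 2006])**.**

(a) *Weighted satisfiability of monotone circuits is W[P]-complete. Every problem decidable in fpt time with $f(k)\log n$ nondeterministic bits, for computable $f$, is in W[P].*

(b) *Let $t\ge2$. Consider formulas with $t$ alternating layers of nonempty conjunctions and disjunctions, with a conjunction on top, whose literals are all positive if $t$ is even and all negative if $t$ is odd. Their weighted satisfiability problem is W[$t$]-complete.*

A $\mathsf\Sigma_t$ formula is a prenex first-order formula with $t$ alternating quantifier blocks, the first existential. The $\mathsf\Pi_t$ formulas are defined dually.

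**Proposition 2.3** (Model checking [Flum and Grohe, 2005, 2006])**.** *Deciding whether a finite relational structure satisfies a $\mathsf\Sigma_t$ sentence, parameterized by the length of the sentence, is A[$t$]-complete. It is W[$t$]-complete if all blocks after the first have length bounded by a constant. The vocabulary may be part of the input. In particular, $\mathrm W[1]=\mathrm A[1]$ and $\mathrm W[t]\subseteq\mathrm A[t]$.*

The *primal graph* of a constraint satisfaction problem (CSP) joins two variables if they share a constraint. We write $\mathrm{tw}$ for treewidth and give the graph without vertices treewidth 0.

**Proposition 2.4** (Unbounded treewidth)**.** *Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Binary CSP with primal graph $G\in\mathcal G$, parameterized by $|G|$, is W[1]-hard [Grohe et al., 2001, Grohe, 2007]. Unless ETH fails, it has no algorithm with running time $f(G)\,n^{o(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$ for any function $f$ [Marx, 2010].*

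## 3 TEMPLATES AND LEVELS

We first separate the shape of a completion from the symbols it uses.

**Definition 3.1** (Template)**.** A *template* $T$ of $\psi$ is the negation normal form of a completion in which every inserted name is fresh and occurs once. These names are its *variables*, $\mathrm{var}(T)$. A *substitution* $\theta$ maps concept variables to concept names and role variables to role names, and fixes $\mathrm{sig}(\psi)$.

A variable is *essential* if changing only its extension can change the extension of $T$. The essential variables form the set $\mathrm{ess}(T)$.

The template $T$ is *maximal* if there are no template $T'$ of $\psi$ and substitution $\eta$ into $\mathrm{sig}(\psi)\cup\mathrm{var}(T)$ with $T'\eta\equiv T$ and $|\mathrm{ess}(T')|>|\mathrm{ess}(T)|$.

In prefix notation, the shape of a Type-0 filler is a word of length at most $b$ over eight letters. Hence, up to renaming, $\psi$ has at most $9^{hb}$ templates, each with at most $hb$ variables. Up to equivalence, its completions over $\Sigma$ are exactly the *instances* $T\theta$ with $\theta$ into $\Sigma$. Maximality plays the part that cores and irredundant unions play for queries [Sagiv and Yannakakis, 1980, Grohe, 2007].

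**Lemma 3.2** (Maximal templates suffice)**.** *Every completion of $\psi$ over $\Sigma$ is equivalent to an instance over $\Sigma$ of a maximal template.*

*Proof.* If $T'$ and $\eta$ show that $T$ is not maximal, then $T\theta\equiv T'(\theta\circ\eta)$. This step increases the number of essential variables, so it can be repeated at most $hb$ times. □

A *palette* for $T$ gives each variable $x$ a nonempty finite set $D_x$ of names of the same sort. These sets are disjoint from each other and from $\mathrm{sig}(\psi)$. A substitution is *colorful* if $\theta(x)\in D_x$ for all $x$. The next lemma shows that examples can enforce both a maximal template and colorfulness. Here and below, $f$ denotes some computable function unless stated otherwise.

**Lemma 3.3** (Rigidity)**.** *Let $T$ be a maximal template of $\psi$ with a palette, and let $\Sigma=\mathrm{sig}(\psi)\cup\bigcup_xD_x$. In time $f(\psi)|\Sigma|^{O(1)}$ one can construct labeled examples such that a completion over $\Sigma$ fits them if and only if it is equivalent to $T\theta$ for a colorful $\theta$.*

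*Proof.* There are finitely many completions $C$ of $\psi$ over $\mathrm{sig}(\psi)\cup\mathrm{var}(T)$. For each $C\not\equiv T$, find by exhaustive search an example on which $C$ and $T$ differ, and label it according to $T$. Let $\mathrm{pr}$ fix $\mathrm{sig}(\psi)$ and map every name in $D_x$ to $x$. Turn these examples into examples over $\Sigma$ by giving each name $s$ the extension of $\mathrm{pr}(s)$. Every colorful instance of $T$ fits them.

Conversely, suppose that $T'\theta'$ fits them, where $T'$ is any template. Put $\eta=\mathrm{pr}\circ\theta'$. Then $T'\eta$ agrees with $T$ on all the chosen examples, so $T'\eta\equiv T$.

Every $x\in\mathrm{ess}(T)$ lies in $\eta(\mathrm{ess}(T'))$, since otherwise $T'\eta$ would not depend on $x$. Maximality gives $|\mathrm{ess}(T')|\le|\mathrm{ess}(T)|$. So $\eta$ restricts to a bijection $\mathrm{ess}(T')\to\mathrm{ess}(T)$.

Define $\theta(\eta(y))=\theta'(y)\in D_{\eta(y)}$ for $y\in\mathrm{ess}(T')$, and choose $\theta(x)\in D_x$ arbitrarily for inessential $x$. Then $\theta$ is colorful, and $\theta\circ\eta$ agrees with $\theta'$ on $\mathrm{ess}(T')$. Hence $T\theta\equiv T'(\theta\circ\eta)\equiv T'\theta'$. □

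We next describe what one example can say about the variables.

**Definition 3.4** (Unfolding)**.** Let $T$ be a template of $\psi$ and $e=(\mathcal I,a)$ an example. A *path* is a sequence $\pi=d_0s_1d_1\cdots s_jd_j$ with $d_0=a$. Each $s_i$ is either a role name of $\psi$ with $(d_{i-1},d_i)\in s_i^{\mathcal I}$, or a role variable, in which case $d_i\in\Delta^{\mathcal I}$ is arbitrary.

Let $\pi$ end in $d$. If $C$ is $\top$, $\bot$, or a literal over $\mathrm{sig}(\psi)$, then $\Phi(C,\pi)$ is the truth value of $d\in C^{\mathcal I}$. For variables $X,R$ and $r\in\mathrm{sig}(\psi)$, put
$$
\begin{aligned}
\Phi(X,\pi)&=z_{X,\pi}, & \Phi(\neg X,\pi)&=z_{X,\pi},\\
\Phi(C\sqcap D,\pi)&=\Phi(C,\pi)\wedge\Phi(D,\pi), & \Phi(C\sqcup D,\pi)&=\Phi(C,\pi)\vee\Phi(D,\pi),\\
\Phi(\exists r.C,\pi)&=\bigvee_{(d,d')\in r^{\mathcal I}}\Phi(C,\pi rd'), & \Phi(\forall r.C,\pi)&=\bigwedge_{(d,d')\in r^{\mathcal I}}\Phi(C,\pi rd'),\\
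\Phi(\exists R.C,\pi)&=\bigvee_{d'\in\Delta^{\mathcal I}}\big(z_{R,\pi Rd'}\wedge\Phi(C,\pi Rd')\big), & \Phi(\forall R.C,\pi)&=\bigwedge_{d'\in\Delta^{\mathcal I}}\big(z_{R,\pi Rd'}\vee\Phi(C,\pi Rd')\big).
\end{aligned}
$$
The *unfolding* of $T$ on $e$ is $\Phi_{T,e}=\Phi(T,a)$.

We call $z_{x,\pi}$ a *bit* of *color* $x$. The nodes of the formula are *gates*, and the large disjunctions and conjunctions are *$\exists$-gates* and *$\forall$-gates*. The unfolding is monotone, each bit occurs in it once, and it ignores the names outside $\mathrm{sig}(\psi)$.

A substitution $\theta$ into the signature of $\mathcal I$ induces an assignment $\alpha_\theta$. The bit $z_{X,\pi}$ states that the literal containing $X$ holds at $d$ under $\theta$. The bit $z_{R,\pi Rd'}$ states that $(d,d')\in\theta(R)^{\mathcal I}$ if $R$ occurs as $\exists R$, and the opposite if it occurs as $\forall R$. Bits of color $x$ thus depend only on $\theta(x)$. By induction on $T$,
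$$T\theta\text{ accepts }e\iff\alpha_\theta\text{ satisfies }\Phi_{T,e}.\tag{1}$$

A gate is *constant* if it has the same value under the all-0 and the all-1 assignment, and hence under every assignment. It is *live* if neither it nor any of its ancestors is constant. Let $\Lambda(T,e)$ be the set of colors of live bits. A *minterm* of a gate is a minimal set of bits whose truth forces the gate to be true. A *maxterm* is a minimal set of bits whose falsity forces it to be false. We record three facts.

- **(F1)** The value of $\Phi_{T,e}$ depends only on live bits, since every other bit lies below a constant gate. By (1), acceptance of $e$ depends only on the restriction of $\theta$ to $\Lambda(T,e)$. For the same reason, minterms and maxterms of live gates consist of live bits.
- **(F2)** Each child of a live conjunction is true under the all-1 assignment, and each child of a live disjunction is false under the all-0 assignment. We can therefore *prune* any child of a live gate by fixing its bits in this way.
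- **(F3)** Given distinct live bits $z,z'$, pruning from their ancestors all children that contain neither leaves $z\wedge z'$ or $z\vee z'$. Likewise, the unfolding can be pruned to any single live bit.

We also need a converse of (1) that allows successors to be duplicated. Let $q$ be the quantifier depth of $T$, and let $\mu=(\mu_1,\dots,\mu_q)$ be positive integers. Let the $i$-th step of a path carry an additional copy number in $[\mu_i]$, and let the quantifier gates range over copy numbers too. Call the resulting formula $\Phi^\mu_{T,e}$. It repeats each child of a quantifier gate of quantifier depth $i$ exactly $\mu_i$ times, with fresh bits.

**Lemma 3.5** (Realization)**.** *Fix $T$, $e$, $\mu$, and a palette. For each name $s\in D_x$, let $\gamma_s$ be an assignment to the bits of color $x$ in $\Phi^\mu_{T,e}$. There is an example $e'$ such that, for every colorful $\theta$, the concept $T\theta$ accepts $e'$ if and only if $\bigcup_x\gamma_{\theta(x)}$ satisfies $\Phi^\mu_{T,e}$. It can be built in time $f(T,e)$ times a polynomial in $\prod_i\mu_i$ and $\sum_x|D_x|$.*

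*Proof.* The domain consists of the paths of length at most $q$, with copy numbers. The distinguished element is the path $a$. A concept name of $\psi$ holds at a path if it holds at its last element. A role name $r$ of $\psi$ links each path to its one-step extensions by $r$.

A name $s\in D_X$ holds at $\pi$ exactly when $\gamma_s(z_{X,\pi})=1$ if $X$ occurs unnegated, and exactly when this value is 0 otherwise. A name $s\in D_R$ links paths only to their one-step extensions $\pi'$ by $R$. Such a link is present exactly when $\gamma_s(z_{R,\pi'})=1$ in the case $\exists R$, and exactly when this value is 0 in the case $\forall R$. Bits absent from the formula count as 0.

Each clause of Definition 3.4 is now the semantic clause for the corresponding constructor. By induction, $\pi$ is an instance of $C\theta$ if and only if the gate for $(C,\pi)$ is true. There are at most $f(T,e)\prod_i\mu_i$ paths. □

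By (F3) and Lemma 3.5, the color of a live bit is essential. We can now define the quantities that govern the complexity.

**Definition 3.6** (Width, alternation, level)**.** Let $T$ be a template.

- The *interaction graph* $G(T)$ has vertex set $\mathrm{var}(T)$. Distinct variables are adjacent if both lie in $\Lambda(T,e)$ for some example $e$. The **width** $w(\psi)$ is the largest treewidth of $G(T)$ over the maximal templates of $\psi$.
- For $k\ge1$, a *$k$-word* of $T$ arises from a live gate $g$ of some unfolding $\Phi_{T,e}$. List the quantifiers of the $\exists$- and $\forall$-gates strictly above $g$, starting at the root. Then append one letter. It may be $\forall$ if $g$ has a minterm with at least $k$ colors, and $\exists$ if $g$ has a maxterm with at least $k$ colors. If $g$ has neither, it yields no $k$-word. The **alternation** $\mathrm{alt}_k(T)$ is the largest number of blocks of equal letters in a $k$-word, or 0 if there is none.
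- The **level** of a class $\Psi$ is 0 if $w$ is bounded on $\Psi$. Otherwise it is
$$1+\min_{k\ge1}\ \sup_T\ \mathrm{alt}_k(T)\ \in\{1,2,\dots,\infty\},$$
where $T$ ranges over the maximal templates of sketches in $\Psi$.

For instance, in $(A\sqcap X)\sqcup(\neg A\sqcap Y)$ each example makes only one variable live, so the interaction graph has no edge. Placing $\exists r$ in front creates an edge, because an element can have successors both inside and outside $A$.

**Lemma 3.7** (Computability)**.**

(a) *The maximal templates of a sketch and their interaction graphs are computable.*

(b) *Given $T$ and $e$, one can compute in polynomial time the set $\Lambda(T,e)$ and all pairs $(C,d)$ for which some gate $\Phi(C,\pi)$ with $\pi$ ending in $d$ is live. With an additional factor $2^{O(|\mathrm{var}(T)|)}$, one can compute the color sets of the minterms and maxterms of these gates.*

*Proof.* (a) A variable $x$ is essential if and only if $T\not\equiv T[x/x']$ for a fresh $x'$. Maximality therefore reduces to finitely many equivalence tests.

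Variables $x,y$ are adjacent if and only if some example is accepted by an odd number of the concepts $T$, $T[x/x']$, $T[y/y']$, $T[x/x',y/y']$. Indeed, if $x$ or $y$ is missing from $\Lambda(T,e)$, the four truth values come in equal pairs by (F1). If both are present, (F3) and Lemma 3.5 give an example on which the four values form the truth table of $\wedge$ or $\vee$. Adjacency is thus the satisfiability of an $\mathcal{ALC}$ concept.

(b) Up to a color-preserving renaming of bits, $\Phi(C,\pi)$ depends only on $(C,d)$. The auxiliary gates of role variables depend only on $(C,d,d')$. Over these polynomially many tuples, compute the all-0 and all-1 values bottom-up and then liveness top-down.

Different children have disjoint bits. So the minterms of a nonconstant disjunction are those of its nonconstant children. The minterms of a nonconstant conjunction are the unions of one minterm from each nonconstant child. Maxterms are dual. These rules compute the families of color sets bottom-up, with $4^{|\mathrm{var}(T)|}$ set operations per child. □

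## 4 PARAMETERIZED COMPLEXITY

We begin with the unrestricted problem. The reduction combines the disjunction of holes used by Wu et al. [2026] with the standard evaluation of monotone circuits by alternating modalities [see Schnoebelen, 2002].

**Theorem 4.1** (W[P]-completeness)**.** *Sketch fitting parameterized by $(h,b)$ is W[P]-complete. Hardness holds with one positive and one negative example under each of the following restrictions:*

1. *all holes have Type 0, $b=1$, and there is one role name;*
2. *there is a single hole and one role name;*
3. *all holes have Type 1, and the sketch and examples use no concept name.*

*Proof. Membership.* Guess a template and a substitution with $O(hb\log n)$ bits, and evaluate the instance on all examples. Proposition 2.2(a) applies.

*Hardness.* Take a monotone circuit of depth $q$ with input set $U$, and let $1\le k\le|U|$. By monotonicity, it suffices to decide whether some set of at most $k$ inputs satisfies the circuit.

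Give each gate a family of *options*. An OR gate has the option $\{g'\}$ for each predecessor $g'$. An AND gate has one option, the set of its predecessors. An input $u$ has the single option $\{u\}$. The elements of an interpretation $\mathcal I$ are the gates $g$ and the pairs $(g,O)$ with $O$ an option of $g$. Its $r$-edges are $g\to(g,O)$ and $(g,O)\to g'$ for $g'\in O$.

For a concept $C$, let $U_C=U\cap C^{\mathcal I}$. By induction on $j$, a gate of height at most $j$ is an instance of $(\exists r.\forall r.)^jC$ if and only if it is true when exactly the inputs in $U_C$ are true.

The positive example is $\mathcal I$ with the output gate. The negative example is $(\mathcal J,c)$, where $\mathcal J$ has one element $c$ with an $r$-loop and all other names are empty. Then
$$(\exists r.\forall r.)^qC\ \text{ fits}\iff U_C\text{ satisfies the circuit and }c\notin C^{\mathcal J}.\tag{2}$$
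The sketch is $(\exists r.\forall r.)^q\varphi$, with $\varphi$ chosen as follows.

For restrictions 1 and 2, add concept names $A_u$ with $A_u^{\mathcal I}=\{u\}$. Take $\varphi={?^0_1}\sqcup\dots\sqcup{?^0_k}$ with $b=1$, or $\varphi={?^0}$ with $b=2k-1$. A satisfying set $S$ of size $k$ gives a fitting completion with $C=\bigsqcup_{u\in S}A_u$.

Conversely, let a completion $C$ of $\varphi$ satisfy the right side of (2). It contains at most $k$ concept names. The elements $u$ and $(u,\{u\})$ form an $r$-cycle with no other outgoing edges. If $A_u$ does not occur in $C$, then by induction both elements agree with $c$ on every subconcept of $C$, and so $u\notin U_C$. Hence $|U_C|\le k$.

For restriction 3, instead add role names $r_u$ with $r_u^{\mathcal I}=\{(u,u)\}$. Take $\varphi={?^1_1}(\top)\sqcup\dots\sqcup{?^1_k}(\top)$ and $b=1$. Each completed disjunct is equivalent to $\top$, $\bot$, $\exists r.\top$, or some $\exists r_u.\top$. The condition $c\notin C^{\mathcal J}$ excludes exactly $\top$ and $\exists r.\top$. The remaining completions let $U_C$ range over exactly the subsets of $U$ of size at most $k$.

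In each case the reduction takes polynomial time and $h+b\le2k$. □

The main result treats every class of sketches.

**Theorem 4.2** (Classification)**.** *Let $\Psi$ be a recursively enumerable class of sketches of level $\ell$. Then $\mathrm{Fit}(\Psi)$ is*

1. *FPT if $\ell=0$;*
2. *W[$\ell$]-complete if $\ell\in\{1,2\}$;*
3. *W[$\ell$]-hard and in A[$\ell$] if $3\le\ell<\infty$;*
4. *W[$t$]-hard for every $t$ if $\ell=\infty$.*

*In particular, unless FPT = W[1], the problem $\mathrm{Fit}(\Psi)$ is FPT if and only if $\Psi$ has bounded width.*

It follows from the next three theorems.

**Theorem 4.3** (Fixed-parameter tractability)**.** *Given a bound $w\ge w(\psi)$, sketch fitting is solvable in time $2^{O(hb)}|\Sigma|^{w+1}n^{O(1)}$.*

*Proof.* Consider each template $T$ that has an instance over $\Sigma$. By (F1), finding a fitting instance is a CSP on $\mathrm{var}(T)$ with one constraint of scope $\Lambda(T,e)$ for each input example $e$. Lemma 3.7(b) yields the scopes. To test a constraint on a tuple, extend the tuple arbitrarily to a substitution and evaluate the instance on $e$.

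Compute an optimal tree decomposition of the primal graph in time $2^{O(hb)}$ [Bodlaender et al., 2012], and discard $T$ if its width exceeds $w$. Otherwise every scope is a clique and lies in a bag. Dynamic programming over the at most $|\Sigma|^{w+1}$ assignments per bag then solves the CSP [Freuder, 1990].

Every solution found is a fitting completion. The primal graph is a subgraph of $G(T)$, so no maximal template is discarded. By Lemma 3.2, a solution is found whenever one exists. □

The algorithm never decides which templates are maximal. This is why its running time is polynomial in the size of the fixed part of the sketch.

**Theorem 4.4** (Hardness)**.** *If $\Psi$ is recursively enumerable and has level at least $t\ge1$, then $\mathrm{Fit}(\Psi)$ is W[$t$]-hard, even with parameter $\|\psi\|+b$. Unless ETH fails, it has no algorithm with running time $f(\psi)\,n^{o(w(\psi)/\log w(\psi))}$ for any function $f$.*

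*Proof sketch (full proof in Appendix A).* Lemma 3.3 reduces the task to colorful instances of one maximal template. By (F3), one example can forbid any pair of names along an edge of $G(T)$, which encodes binary CSP. A $k$-word with $t-1$ blocks lets one example evaluate $t-1$ alternating layers of a formula. The list of examples supplies the outer conjunction. □

**Theorem 4.5** (Membership)**.** *If $\Psi$ has finite level $\ell\ge1$, then $\mathrm{Fit}(\Psi)$ is in A[$\ell$]. For $\ell\le2$ it is in W[$\ell$].*

*Proof sketch (full proof in Appendix B).* At level 1, every example constrains boundedly many variables. At level $\ell\ge2$, a subconcept that opens the $(\ell-1)$-st quantifier block can be replaced by a Boolean combination of precomputed relations of bounded arity. The rest of the template compresses to a first-order formula whose length depends only on the parameter. □

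**Corollary 4.6** (All levels occur)**.**

(a) *Type-2-only sketches have level 0.*

(b) *Let $H$ be a graph without isolated vertices, and take a concept name $A_\epsilon$ for each edge $\epsilon$. Let $K_v$ state that exactly one $A_\epsilon$ holds and that this $\epsilon$ contains $v$. The sketch $\psi_H=\bigsqcup_v(K_v\sqcap{?^0_v})$ with $b=1$ has width $\mathrm{tw}(H)$. A class of such sketches has level 0 if its graphs have bounded treewidth, and level 1 otherwise.*

(c) *Fix $t\ge2$ and alternating quantifiers $Q_1,\dots,Q_{t-2}$, the last of which, if any, is $\forall$. The sketches $Q_1r.\cdots Q_{t-2}r.({?^0_1}\sqcup\dots\sqcup{?^0_k})$ with $k\ge1$ and $b=1$ form a class of level $t$, and its fitting problem is W[$t$]-complete.*

(d) *Bounded fitting has infinite level. Parameterized by the size bound, it is W[$t$]-hard for every $t$.*

*Proof.* (a) The templates have no variables.

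In (b) and (c), let $T$ be the template with a variable in every hole. Each variable will be live in some example, and hence essential. Since no template has more variables, $T$ is maximal.

(b) Suppose that $A_{\{u,v\}}$ is the only edge name holding at the distinguished element. Then the unfolding of $T$ simplifies to the disjunction of the bits for $u$ and $v$. On all other examples it is constant. So $G(T)=H$, and the other templates give subgraphs of $H$. At most two colors are ever live, so $\mathrm{alt}_3$ is always 0.

(c) On a single $r$-loop, all gates of the unfolding are live. Hence $G(T)$ is complete and $Q_1\cdots Q_{t-2}\exists$ is a $k$-word with $t-1$ blocks. No word of any template has more than $t-1$ letters, so the level is $t$.

For membership, treat $\top$ and $\bot$ as two more names. Fitting is then expressed by existential quantifiers for the $k$ names, a universal quantifier for the example, and $t-2$ alternating quantifiers for each of the two labels. This gives a $\mathsf\Sigma_t$ sentence whose later blocks have bounded length, and Proposition 2.3 applies.

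(d) For $j,k\ge1$ and $b=j+2k-1$, consider
$$T=Q_1R_1.\cdots Q_jR_j.(X_1\sqcup\dots\sqcup X_k),$$
with alternating quantifiers ending in $\forall$. On a one-element example all gates are live. So all variables are essential, $G(T)$ is complete, and $\mathrm{alt}_k(T)\ge j+1$.

If $T'\eta\equiv T$, then $T'$ has $j'\ge j$ role variables and $k'\ge k$ concept variables. The completion underlying $T'$ has size at least $j'+2k'-1$ and at most $b$, so $j'=j$ and $k'=k$. Thus $T$ is maximal. Since $j$ is arbitrary for every $k$, the level is infinite. □

Part (a) recovers the tractable family of Wu et al. [2026], and part (c) with $t=2$ shows that their hard family is W[2]-complete. Part (b) gives tractable classes with unboundedly many Type-0 holes over unbounded signatures. Table 1 collects the results.

Table 1: Sketch fitting parameterized by $(h,b)$. Classes are recursively enumerable.

| Sketches | Wu et al. [2026] | This paper | Reference |
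|---|---|---|---|
| all | W[2]-hard, in XP | W[P]-complete | Theorem 4.1 |
| one hole | in XP | W[P]-complete | Theorem 4.1 |
| Type 1 only | in XP, hardness open | W[P]-complete | Theorem 4.1 |
| any class of level 0 | FPT for Type 2 only | FPT | Theorem 4.2 |
| any class of level 1 | in XP | W[1]-complete | Theorem 4.2 |
| any class of level 2 | one W[2]-hard class | W[2]-complete | Theorem 4.2 |
| any class of level $3\le\ell<\infty$ | in XP | W[$\ell$]-hard, in A[$\ell$] | Theorem 4.2 |
| any class of level $\infty$ | in XP | W[$t$]-hard for all $t$, in W[P] | Theorems 4.1, 4.2 |

*Remark 4.7.* Improving A[3] to W[3] in Theorem 4.2 would have consequences in automata theory. The sketches
$$\exists r.({?^0_1}\sqcap\exists r.({?^0_2}\sqcap\cdots\exists r.({?^0_k}\sqcap{?^0_{k+1}})\cdots)),\qquad b=1,$$
have level 3: their words have at most two blocks, and an $r$-loop attains two.

Given a deterministic automaton with transition function $\delta$, take the pairs (letter, state) as elements, with $r$-edges $(\sigma,s)\to(\sigma',\delta(s,\sigma'))$. Make every element a positive example. Let the first $k$ palette sets name the letters and the last one name the states. A colorful instance fits exactly when its word sends all states to the named state.

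By Lemma 3.3, this class is therefore at least as hard as deciding the existence of a synchronizing word of length $k$. That problem is in A[2] [Fernau and Bruchertseifer, 2022], but to our knowledge it has not been placed in any W[$t$].

## 5 CONCLUSION AND FUTURE WORK

Sketch fitting for $\mathcal{ALC}$ is W[P]-complete, and unknown unary constructors alone are as hard as unknown subconcepts. Over large signatures, tractability is decided by which unknown symbols can matter for the same example. Unless FPT = W[1], a recursively enumerable class is tractable exactly when these interactions have bounded treewidth in its maximal templates.

The classification is exact up to level 2. Beyond it, we have not determined the exact degree of every class. At a finite level $\ell\ge3$ the bounds are W[$\ell$] and A[$\ell$], and for bounded fitting they are the W-hierarchy and W[P]. It also remains to treat sketches in which a hole may occur several times, since their unfoldings are no longer read-once.

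## References

Karl A. Abrahamson, Rodney G. Downey, and Michael R. Fellows. Fixed-Parameter Tractability and Completeness IV: On Completeness for W[P] and PSPACE Analogues. *Ann. Pure Appl. Log.*, 73(3):235–276, 1995.

Franz Baader, Ian Horrocks, Carsten Lutz, and Ulrike Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.

Hans L. Bodlaender, Fedor V. Fomin, Arie M. C. A. Koster, Dieter Kratsch, and Dimitrios M. Thilikos. On Exact Algorithms for Treewidth. *ACM Trans. Algorithms*, 9(1), 2012.

Harry Buhrman and Ronald de Wolf. Complexity Measures and Decision Tree Complexity: A Survey. *Theor. Comput. Sci.*, 288(1):21–43, 2002.

Hubie Chen and Stefan Mengel. A Trichotomy in the Complexity of Counting Answers to Conjunctive Queries. In *Proc. ICDT'15*, 2015.

Holger Dell, Marc Roth, and Philip Wellnitz. Counting Answers to Existential Questions. In *Proc. ICALP'19*, 2019.

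Henning Fernau and Jens Bruchertseifer. Synchronizing Words and Monoid Factorization, Yielding a New Parameterized Complexity Class? *Math. Struct. Comput. Sci.*, 32, 2022.

Jörg Flum and Martin Grohe. Model-Checking Problems as a Basis for Parameterized Intractability. *Log. Methods Comput. Sci.*, 1(1), 2005.

Jörg Flum and Martin Grohe. *Parameterized Complexity Theory*. Springer, 2006.

Eugene C. Freuder. Complexity of K-Tree Structured Constraint Satisfaction Problems. In *Proc. AAAI'90*, 1990.

Maurice Funk, Jean Christoph Jung, and Tom Voellmer. SAT-Based Bounded Fitting for the Description Logic $\mathcal{ALC}$. In *Proc. ISWC'25*, pages 42–60, 2025.

Maurice Funk, Jean Christoph Jung, and Tom Voellmer. Bounded Fitting for Expressive Description Logics. arXiv:2605.07452, 2026.

Martin Grohe. The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side. *J. ACM*, 54(1), 2007.

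Martin Grohe, Thomas Schwentick, and Luc Segoufin. When Is the Evaluation of Conjunctive Queries Tractable? In *Proc. STOC'01*, 2001.

Jens Lehmann and Pascal Hitzler. Concept Learning in Description Logics Using Refinement Operators. *Mach. Learn.*, 78(1-2):203–250, 2010.

Chang Lu, Yizheng Zhao, and Renate Schmidt. When Can We Learn from Noisy Logical Data? Parameterized Complexity of Approximate Concept Fitting in Description Logics. In *Proc. UAI'26*, PMLR 337:3979–3998, 2026.

Simon Lutz, Daniel Neider, and Rajarshi Roy. Specification Sketching for Linear Temporal Logic. In *Proc. ATVA'23*, pages 26–48, 2023.

Dániel Marx. Can You Beat Treewidth? *Theory Comput.*, 6:85–112, 2010.

Yehoshua Sagiv and Mihalis Yannakakis. Equivalences Among Relational Expressions with the Union and Difference Operators. *J. ACM*, 27(4):633–655, 1980.

Philippe Schnoebelen. The Complexity of Temporal Logic Model Checking. In *Advances in Modal Logic 4*, 2002.

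Armando Solar-Lezama, Liviu Tancau, Rastislav Bodík, Sanjit A. Seshia, and Vijay A. Saraswat. Combinatorial Sketching for Finite Programs. In *Proc. ASPLOS'06*, pages 404–415, 2006.

Balder ten Cate, Maurice Funk, Jean Christoph Jung, and Carsten Lutz. SAT-Based PAC Learning of Description Logic Concepts. In *Proc. IJCAI'23*, pages 3347–3355, 2023.

Jinghan Wu, Chang Lu, Renate A. Schmidt, and Yizheng Zhao. Concept Sketching for Description Logics. In *Proc. UAI'26*, PMLR 337:7468–7483, 2026.

## A PROOF OF THEOREM 4.4

Each reduction below selects a sketch $\psi\in\Psi$, a maximal template $T$, and a palette, and outputs the examples of Lemma 3.3 along with others. It therefore suffices to analyze colorful instances $T\theta$.

*Forbidding a pair.* Let $xy$ be an edge of $G(T)$, witnessed by an example $e$, and let $s\in D_x$ and $s'\in D_y$. By (F3), prune $\Phi_{T,e}$ to $z\wedge z'$ or $z\vee z'$, where $z$ and $z'$ have colors $x$ and $y$. Apply Lemma 3.5 with all $\mu_i=1$, letting every name give the pruned bits of its color their fixed values.

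In the case $z\wedge z'$, let $s$ be the only name that makes $z$ true and $s'$ the only name that makes $z'$ true. Label the example negative. In the case $z\vee z'$, let them be the only names that make these bits false, and label it positive.

Either way, $T\theta$ misclassifies the example exactly when $(\theta(x),\theta(y))=(s,s')$. So any binary constraint on $x,y$ can be imposed with at most $|D_x||D_y|$ examples.

*The case $t=1$ and the ETH bound.* Let $\mathcal G$ consist of the graphs $G(T)$ such that $T$ is a maximal template of some $\psi\in\Psi$ and $\mathrm{tw}(G(T))=w(\psi)$. This class is recursively enumerable by Lemma 3.7(a). It has unbounded treewidth because the level is at least 1.

Given a binary CSP with primal graph $G\in\mathcal G$, enumerate $\Psi$ until such $\psi$ and $T$ with $G(T)\cong G$ appear. Find a witnessing example for each edge by exhaustive search. These steps depend only on $G$. Let each $D_x$ be a copy of the CSP domain, and impose the constraints as above.

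The result has a fitting completion if and only if the CSP is satisfiable. It is built in time $f(G)n^{O(1)}$, the sketch depends only on $G$, and $w(\psi)=\mathrm{tw}(G)$. Both claims follow from Proposition 2.4.

*The case $t\ge2$: the formula.* Let $(F,k)$ be an instance of the problem in Proposition 2.2(b), with variable set $U$ and $1\le k\le|U|$. Write $F=\bigwedge_jF_j$. By repeating subformulas, assume that every gate of each $F_j$ above the bottom layer has exactly $m$ children. This takes polynomial time because $t$ is fixed.

The bottom gates of $F_j$ are now indexed by $c\in[m]^{t-2}$. For even $t$, let $\beta_{j,c}(u)$ state that $u$ occurs in bottom gate $c$. For odd $t$, let it state the opposite. If exactly $u_1,\dots,u_k$ are true, then $F_j$ has the value
$$\exists c_1\in[m]\ \forall c_2\in[m]\cdots\ Q\,i\in[k]:\ \beta_{j,c}(u_i).\tag{3}$$
Here there are $t-1$ alternating quantifiers, the first existential, and only the last ranges over $[k]$. For $t=2$, the expression is $\exists i\in[k]:\beta_j(u_i)$.

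*The template.* Since the level is at least $t$, some maximal template $T$ of some $\psi\in\Psi$ has $\mathrm{alt}_k(T)\ge t-1$. Search for $\psi$, $T$, an example $e$, and a live gate $g$ that yields a $k$-word with at least $t-1$ blocks. The search terminates and depends only on $k$.

Let $Q_{t-1}$ be the last letter of this word, and let $M$ be the minterm or maxterm that justifies it. Choose distinct colors $x_1,\dots,x_k$ occurring in $M$. By (F1), they are pairwise adjacent in $G(T)$.

Choose one quantifier gate from each of the $t-2$ blocks immediately before the last block. Let $Q_1,\dots,Q_{t-2}$ be their quantifiers, in order from the root. Then $Q_1\cdots Q_{t-1}$ alternates.

*Duplication.* Put $\mu_i=m$ at the quantifier depths of the chosen gates, and $\mu_i=1$ elsewhere. The chosen gates lie strictly above $g$, so $\Phi^\mu_{T,e}$ contains one exact copy $g_c$ of $g$ for each $c\in[m]^{t-2}$. Repeating children changes no all-0 or all-1 value, so all these copies are live. From their proper ancestors, prune every child that contains no $g_c$.

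Suppose that $Q_{t-1}=\forall$, so that $M$ is a minterm. Within $g_c$, set the bits outside the copy of $M$ to 0. Give all bits of color $x_i$ in that copy a common value $y_{i,c}$, and set its remaining bits to 1. By minimality of $M$, the gate $g_c$ computes $\bigwedge_iy_{i,c}$. If $Q_{t-1}=\exists$, exchange 0 and 1 to obtain $\bigvee_iy_{i,c}$. In both cases $\Phi^\mu_{T,e}$ has the value
$$Q_1c_1\cdots Q_{t-2}c_{t-2}\ Q_{t-1}i:\ y_{i,c}.\tag{4}$$

*The examples.* Let every $D_x$ be a copy of $U$, and let $u_i\in U$ correspond to $\theta(x_i)$. For each $j$, apply Lemma 3.5 with the bits fixed as above and the values $y_{i,c}$ chosen as follows.

- If $Q_1=\exists$, the copy of $u$ in $D_{x_i}$ sets $y_{i,c}=\beta_{j,c}(u)$. Then (4) equals (3), and the example is labeled positive.
- If $Q_1=\forall$, it sets $y_{i,c}=\neg\beta_{j,c}(u)$. Then (4) is the negation of (3), and the example is labeled negative.

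Finally, add examples that forbid $u_i=u_{i'}$ for all $i\ne i'$.

A colorful instance now fits if and only if $u_1,\dots,u_k$ are distinct and satisfy $F$. Since $\prod_i\mu_i=m^{t-2}$ and $t$ is fixed, the reduction takes time $f(k)|F|^{O(1)}$. The sketch depends only on $k$. □

## B PROOF OF THEOREM 4.5

Fix a constant $k$ such that $\mathrm{alt}_k(T)\le\ell-1$ for all maximal templates of sketches in $\Psi$. The reductions below discard some templates, but never a maximal one. They then express exactly that a remaining template has a fitting instance. By Lemma 3.2, this is correct. Templates with no instance over $\Sigma$ are ignored.

**The case $\ell=1$.** We use a read-once version of the familiar bound on decision tree depth by the product of the two certificate complexities [see Buhrman and de Wolf, 2002].

*Claim. Let $Z$ be a set of live bits, $g$ a live gate, and $Z_g$ the set of bits of $Z$ in the subformula at $g$. Then $g$ has a minterm $M$ and a maxterm $M'$ with $|M\cap Z|\cdot|M'\cap Z|\ge|Z_g|$.*

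We argue by induction. If $g$ is a bit, take $M=M'=\{g\}$. Let $g$ be a conjunction. Its constant children are true and contain no live bits. Let $M_i,M_i'$ be the sets obtained for its live children $g_i$. Then $M=\bigcup_iM_i$ is a minterm of $g$, and each $M_i'$ is a maxterm of $g$. Take as $M'$ one whose intersection with $Z$ is largest. Then
$$|M\cap Z|\,|M'\cap Z|\ \ge\ \sum_i|M_i\cap Z|\,|M_i'\cap Z|\ \ge\ \sum_i|Z_{g_i}|=|Z_g|.$$
Disjunctions are dual. This proves the claim.

Let $T$ be maximal and $\Lambda(T,e)\neq\emptyset$. Apply the claim at the root, with one live bit of each color in $\Lambda(T,e)$ as $Z$. Since $\mathrm{alt}_k(T)=0$, both factors are below $k$. Hence $|\Lambda(T,e)|<k^2$.

Discard every template that violates this bound on an input example. For each remaining template, tabulate the CSP from the proof of Theorem 4.3. This takes fpt time because its arity is bounded. Intersect the constraints with equal scope, which leaves at most $2^{hb}$ constraints, and treat a constraint with empty scope as a truth constant.

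The existence of a solution for some remaining template is then a $\mathsf\Sigma_1$ sentence over the tables, of length bounded in terms of $hb$. By Proposition 2.3, $\mathrm{Fit}(\Psi)$ is in W[1].

**The case $\ell\ge2$.** Put $t=\ell-1$.

*Cuts.* A *cut* of $T$ is a quantified subconcept whose leading quantifier opens the $t$-th quantifier block on its branch of the syntax tree. No cut contains another. Outside the cuts, every branch has at most $t-1$ blocks.

Let $T$ be maximal, let $C$ be an existential cut, and let $\Phi(C,\pi)$ be live. Every minterm of this disjunction is a minterm of one of its live children. If it had $k$ or more colors, that child would yield a $k$-word with $t+1=\ell$ blocks, contrary to the choice of $k$. With the dual argument, this gives:

> (∗) Minterms of live gates $\Phi(C,\pi)$ for existential cuts $C$, and maxterms of such gates for universal cuts, have fewer than $k$ colors.

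Using Lemma 3.7(b), discard every template that violates (∗) on an input example.

*Replacing cuts by relations.* Let $C$ be an existential cut of a remaining template, and let $S\subseteq\mathrm{var}(T)$ with $|S|<k$. Unfold $C$ at an element $d$ of an input example. Give the bits with color in $S$ their values under $\alpha_\theta$, and set all other bits to 0. Let $B_{C,S}(d,\theta)$ be the resulting value.

This value depends only on $d$ and $\theta|_S$, and bottom-up evaluation computes it in polynomial time. So $B_{C,S}$ can be tabulated as a relation of arity at most $k$. Put
$$\widehat C(d,\theta)=\bigvee_{|S|<k}B_{C,S}(d,\theta).$$
For a universal cut, set the other bits to 1 and take the conjunction.

Replacing every cut $C$ by $\widehat C$ does not change whether $T\theta$ accepts an input example. To see this, consider first a live gate of an existential cut. If $\widehat C$ is true, the gate is true by monotonicity. If the gate is true, then $\alpha_\theta$ makes one of its minterms true. By (∗), the color set $S$ of this minterm has size below $k$, and $B_{C,S}$ is true. Universal cuts are dual.

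At a cut gate that is not live, $\widehat C$ equals the value of that gate under some assignment to its bits. None of these bits is live, and different cut gates have disjoint bits. By (F1), making all these reassignments at once leaves the value at the root unchanged.

*Compressing the fixed part.* Regard the cuts as leaves, and evaluate all variable-free subconcepts on the input examples. Let $p=|\mathrm{var}(T)|\le hb$. Mark the following nodes:

- the leaves that contain a variable;
- the quantifiers over role variables;
- the binary nodes with variables in both arguments.

There are at most $2p$ marked nodes. Every unmarked node whose subconcept contains a variable is a quantifier over a fixed role, or a binary node with one variable-free argument. These nodes form at most $2p$ chains, each ending directly above a marked node. Split each chain into at most $t$ segments, none of which contains both kinds of quantifier.

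A segment without $\forall$ maps the extension $Y$ of its argument to
$$V\cup\{d\mid\exists d'\,(\rho(d,d')\wedge d'\in Y)\},$$
for a set $V$ and a binary relation $\rho$ computable in polynomial time. Indeed, the operations $E\sqcap(\cdot)$, $E\sqcup(\cdot)$, and $\exists r.(\cdot)$ have this form when $E$ is variable-free, and the form is closed under composition. Dually, a segment without $\exists$ maps $Y$ to
$$V\cap\{d\mid\forall d'\,(\rho(d,d')\to d'\in Y)\}.$$
If a segment has no quantifier, then $\rho$ is contained in the identity and no first-order quantifier is needed.

*The sentence.* Build a structure whose universe is the disjoint union of $\Sigma$, the remaining templates, and one copy of the domain of each example. Its relations are:

- all the $V$, $\rho$, and $B_{C,S}$, and the extensions of variable-free subconcepts;
- the relations $d\in s^{\mathcal I}$ and $(d,d')\in s^{\mathcal I}$, with the name $s$ as an argument;
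- unary relations for the two sorts of names and for each template;
- the sets $\mathrm{Pos}$ and $\mathrm{Neg}$ of distinguished elements of positive and negative examples.

All arities are at most $\max(k,3)$, so the structure is built in fpt time.

Translate the marked nodes and the segments in the standard way. This gives a formula $\varphi_T(\bar x,d)$ stating, for distinguished elements $d$, that $T$ accepts the example under the substitution $\bar x$. Its length is bounded by a computable function of $hb$. In negation normal form, it has at most $t-1$ quantifier blocks on each branch. Moving quantifiers to the front block by block therefore turns both $\varphi_T$ and $\neg\varphi_T$ into $\mathsf\Pi_t$ formulas.

Let $\mathrm{Is}_T(y)$ state that $y$ is the template $T$, and let $\mathrm{Sort}_T(\bar x)$ state that $\bar x$ assigns names of the right sorts to its variables. A fitting completion exists if and only if the structure satisfies
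$$\exists y\,\exists\bar x\,\forall d\ \bigvee_T\Big(\mathrm{Is}_T(y)\wedge\mathrm{Sort}_T(\bar x)\wedge\big(\mathrm{Pos}(d)\to\varphi_T(\bar x,d)\big)\wedge\big(\mathrm{Neg}(d)\to\neg\varphi_T(\bar x,d)\big)\Big).$$
This is equivalent to a $\mathsf\Sigma_{t+1}$ sentence of length bounded in terms of $hb$. Since $t+1=\ell$, Proposition 2.3 places $\mathrm{Fit}(\Psi)$ in A[$\ell$].

If $\ell=2$, every $\varphi_T$ is quantifier-free. The universal block then consists of $d$ alone, and $\mathrm{Fit}(\Psi)$ is in W[2]. □
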